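# Bayesian heavy-tailed multivariate regression near the propriety threshold: limiting risk with proportionally many Gaussian covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study multivariate linear regression with errors from a scale mixture of normals, under the standard non-informative prior. With $n$ observations, $d$ responses and $k$ covariates, propriety requires the surplus $m=n-d-k$ to be non-negative. Roy and Hobert (2009) could sample the posterior exactly at $m=0$ because the latent error variances then retain their prior distribution. We ask how much information $m$ surplus observations restore, and what the rest costs. We answer for fixed $m\ge1$, Gaussian covariates with $k/n\to\kappa\in(0,1)$, and a fixed, correctly specified latent variance distribution with a finite moment of some positive order. Let $\tau(U)$ be the root $s$ of $E[s/(s+U)]=\kappa$, and put $\tau=\tau(v)$, where $v$ is a latent variance. In the limit, the posterior learns about $v$ exactly what is revealed by $T=\tau\chi^2_m/(\tau+v)$. The prediction risk of the Bayes estimator, which is the best affine equivariant estimator, converges to $\tau(E[v\mid T])$, whereas the minimax risk converges to $\tau(v)$. The resulting efficiency is below one for every non-normal mixture, and its infimum over mixtures is zero for every $\kappa$ and $m$. For Student's $t$ errors with $\nu<2$ degrees of freedom, it has exact order $(1-\kappa)^{(2-\nu)/m}$ as $\kappa\to1$. The prior is responsible for this loss. Reversing the order of the degrees of freedom in the inverse Wishart step of the data augmentation algorithm yields a posterior whose Bayes estimator is asymptotically minimax, even at $m=0$.

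*Key words and phrases.* Equivariant estimation, Gale duality, Leverage, Minimax risk, Proportional asymptotics, Right Haar prior, Robust multivariate regression

## 1 Introduction

Suppose that an $n\times d$ matrix of responses follows the model

$$y=X\beta+\varepsilon, \tag{1}$$

where $X$ is $n\times k$ with rows $x_i^T$, and $\beta$ is $k\times d$. Given iid positive latent variances $v_1,\dots,v_n$ with distribution $F$, the rows of $\varepsilon$ are independent, and the $i$th is $\mathrm N_d(0,v_i\Sigma)$. Taking $1/v_i\sim\text{Gamma}(\nu/2,\nu/2)$ gives Student's $t$ errors. The standard prior is $\pi(\beta,\Sigma)\propto|\Sigma|^{-(d+1)/2}$. It yields a proper posterior for almost every $y$ precisely when the *surplus*

$$m=n-d-k$$

is non-negative (Fernandez and Steel, 1999).

Roy and Hobert (2009) showed that, at $m=0$, the $v_i$ are iid $F$ under the posterior, and they built an exact sampler on this fact. Statistically, the fact is troubling. The latent variances are in the model so that noisy observations can be recognized and discounted, and at $m=0$ the posterior recognizes none of them. How much does it learn at $m=1,2,\dots$, and how does this affect the estimation of $\beta$?

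We answer these questions when both $d$ and $k$ are large. Our asymptotic results use two assumptions.

**(A1)** The distribution $F$ is fixed and known, and has a finite moment of some positive order.

**(A2)** The $x_i$ are iid $\mathrm N_k(0,\Sigma_x)$ with $\Sigma_x$ positive definite, they are independent of the latent variances and errors, and $k/n\to\kappa\in(0,1)$.

Every Student's $t$ model satisfies (A1). We measure the error of an estimate $\delta$ by the standardized excess prediction loss

$$d^{-1}\operatorname{tr}\big[\Sigma^{-1}(\delta-\beta)^T\Sigma_x(\delta-\beta)\big]. \tag{2}$$

Under (A2), risks are averaged over $X$. After a linear change of covariates, we may take $\Sigma_x=I$.

For a random variable $U$ with values in $(0,\infty)$, let $\tau(U)$ be the unique $s>0$ such that

$$E\Big[\frac{s}{s+U}\Big]=\kappa .$$

Let $v\sim F$, abbreviate $\tau(v)$ to $\tau$, and define

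$$T=\frac{\tau}{\tau+v}\,\chi^2_m,\qquad \hat v=E[v\mid T], \tag{3}$$

where the chi-squared variable is independent of $v$. We prove that, for fixed $m\ge1$, the posterior asymptotically treats $v_i$ as though one copy of $T$ had been observed. That copy is $k(1-\ell_i)$, where $\ell_i$ is the $i$th leverage of the augmented matrix $(X:y)$. Our main result is that

$$\text{risk of the Bayes estimator}\to\tau(\hat v),\qquad \text{minimax risk}\to\tau(v).$$

No affine equivariant estimator improves on the first limit. The gap can be large. For Cauchy errors and $m=1$, the ratio $\tau(v)/\tau(\hat v)$ is asymptotic to $1-\kappa$ as $\kappa\to1$. We also show that the right Haar prior of the triangular group closes the gap.

Later work on this posterior has concentrated on the convergence of Liu's (1996) data augmentation (DA) algorithm and its variants (Hobert, Jung, Khare and Qin, 2018; Qin and Hobert, 2018; Hamura, 2026). The degeneracy at $m=0$ has two known relatives. Marginal densities of minimal samples do not depend on the model within an invariant family (Berger, Pericchi and Varshavsky, 1998), and affine equivariant location statistics reduce to the sample mean when $n\le d+1$ (Tyler, 2010). Exact risks with $k/n\to\kappa$ and non-normal errors have been obtained for a single response (El Karoui, Bean, Bickel, Lim and Yu, 2013; Donoho and Montanari, 2016; Adomaityte, Defilippis, Loureiro and Sicuro, 2023), and we borrow the leave-one-out viewpoint of that literature. The use of the triangular group to improve on fully equivariant procedures goes back to James and Stein (1961); see also Gerard and Hoff (2015). We know of no earlier determination of the posterior or its risk when $d$ and $k$ are both proportional to $n$.

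Section 2 contains two finite-sample identities that hold for any design. Section 3 finds the limiting posterior of the latent variances, and Section 4 finds the limiting risk. In Section 5 we identify the minimax risk and study the efficiency. Supporting facts are collected in two appendices.

## 2 The Dual Sample and an Exact Formula for the Risk

In this section $X$ is fixed with full column rank, $m\ge0$, and $F$ is arbitrary. Put $N=n-k=d+m$ and $Q=\operatorname{diag}(v_1,\dots,v_n)$, and define

$$\Omega=(X^TQ^{-1}X)^{-1},\quad \mu=\Omega X^TQ^{-1}y,\quad M=Q^{-1}-Q^{-1}X\Omega X^TQ^{-1},\quad S=y^TMy .$$

We use three facts from Roy and Hobert (2009, Section 2), whose $q_i$ is our $1/v_i$. Given $(\Sigma,Q,y)$, the matrix $\beta$ is normal with mean $\mu$, row covariance $\Omega$ and column covariance $\Sigma$. Given $(Q,y)$, the matrix $\Sigma^{-1}$ is Wishart with $N$ degrees of freedom and mean $NS^{-1}$. Finally,

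$$\pi(dQ\mid y)\propto|\Omega|^{d/2}|Q|^{-d/2}|S|^{-N/2}\prod_{i=1}^nF(dv_i), \tag{4}$$

and the marginal density $c_F(y)$ is the integral of the right side times a constant that depends only on $(n,d,k)$.

Let $L$ be the column space of $(X:y)$. Almost surely, $L^\perp$ has dimension $m$. For a set $A$ of rows whose removal leaves $X$ with full column rank, let $X_A$ and $Q_A$ be the submatrices indexed by $A$, and put

$$\Omega_{-A}=\Big(\sum_{i\notin A}x_ix_i^T/v_i\Big)^{-1},\qquad K_A=X_A\Omega_{-A}X_A^T .$$

**Proposition 1.** *The sampling distribution of $(Q,L)$ does not depend on $(\beta,\Sigma)$, and the following hold.*

*(i) The posterior (4) is the conditional distribution of $Q$ given $L$. For two mixing distributions, $c_{F'}(y)/c_F(y)$ is the likelihood ratio based on $L$.*

*(ii) Given $Q$, the space $L^\perp$ is distributed as the column space of an $n\times m$ matrix $Z$ with iid $\mathrm N_n(0,M)$ columns.*

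*(iii) We have $M_{AA}=(Q_A+K_A)^{-1}$. If $z_i^T$ is the $i$th row of $Z$, then the distribution of $(v_i)_{i\in A}$ given $Z$ and $(v_i)_{i\notin A}$ is proportional to*

$$|Q_A+K_A|^{m/2}\prod_{i\in A}e^{-v_i|z_i|^2/2}F(dv_i). \tag{5}$$

*Proof.* Replacing $y$ by $(y-X\beta)\Sigma^{-1/2}$ does not change $L$, so take $(\beta,\Sigma)=(0,I)$. Let the columns of $V$ be an orthonormal basis for the orthogonal complement of the column space of $X$, and put $\Upsilon=V^TQV$. The identities familiar from restricted maximum likelihood give

$$M=V\Upsilon^{-1}V^T,\qquad |\Upsilon|=|Q|\,|\Omega|^{-1}|X^TX|^{-1}.$$

Knowing $L$ is equivalent to knowing the span of the columns of $V^Ty$, which are iid $\mathrm N_N(0,\Upsilon)$ given $Q$. By Appendix A, this span has density $|\Upsilon|^{-d/2}|S|^{-N/2}$ times a factor free of $Q$. Comparison with (4) proves (i).

The same span can be written as $\Upsilon^{1/2}\mathcal U$, where $\mathcal U$ is a uniformly distributed $d$-dimensional subspace of $\mathbb R^N$. Its orthogonal complement is $\Upsilon^{-1/2}\mathcal U^\perp$, which is distributed as the span of $m$ iid $\mathrm N_N(0,\Upsilon^{-1})$ vectors. Multiplying by $V$ proves (ii).

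The formula for $M_{AA}$ is Woodbury's identity. The density of $V^TZ$ is proportional to $|\Upsilon|^{m/2}\exp\{-\frac12\sum_iv_i|z_i|^2\}$, and

$$|Q|\,|\Omega|^{-1}=|Q_A+K_A|\;|\Omega_{-A}|^{-1}\prod_{i\notin A}v_i .$$

This gives (5). □

From now on we enlarge the probability space so that the columns of $Z$ span $L^\perp$. The rows of $Z$ are then a Gale transform of the rows of $(X:y)$ (Gale, 1956). Thus the posterior sees the latent variances only through a dual sample of dimension $m$, however large $d$ may be.

Call an estimator *equivariant* if

$$\delta(yG+XB)=\delta(y)G+B \tag{6}$$

for all $B$ and all nonsingular $G$. Call an $n\times k$ matrix $W$ a *rule* if it is a function of $(X,L)$ and $W^TX=I$. Define

$$\Psi(Q)=Q-QZ(Z^TQZ)^{-1}Z^TQ,$$

with $\Psi(Q)=Q$ when $m=0$. This matrix depends on $Z$ only through $L$. Because $w^T\Psi(Q)w=\min_a(w-Za)^TQ(w-Za)$, it is positive semidefinite and increasing in $Q$. Put

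$$\mathcal L(W)=\operatorname{tr}\big(W^T\Psi(Q)W\big)+\frac md\Big[\operatorname{tr}\big(W^T\Psi(Q)W\big)-\operatorname{tr}\Omega\Big]. \tag{7}$$

**Proposition 2.** *The equivariant estimators are exactly those of the form $W^Ty$ with $W$ a rule. The risk of $W^Ty$ is the constant $E\mathcal L(W)$, and*

$$\Omega\preceq W^T\Psi(Q)W\preceq W^TQW. \tag{8}$$

*The smallest posterior expected loss is $r_n=\min_{W^TX=I}E[\mathcal L(W)\mid X,L]$. If $r_n$ is almost surely finite, then the Bayes estimator is equivariant, and its risk $Er_n$ is the smallest among equivariant estimators.*

*Proof.* Each $k\times d$ matrix $\delta$ determines a unique $W$ with columns in $L$ such that $W^T(X:y)=(I:\delta)$. Two responses have the same $L$ exactly when they are related as in (6). So equivariance says that this $W$ depends on $y$ only through $L$.

Let $R=y-X\mu$. The columns of $Q^{-1/2}X$, $Q^{-1/2}R$ and $Q^{1/2}Z$ span mutually orthogonal subspaces whose sum is $\mathbb R^n$. Adding the three projections gives

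$$\Psi(Q)=X\Omega X^T+RS^{-1}R^T .$$

This implies (8), and it shows that

$$\mathcal L(W)=\operatorname{tr}\Omega+\frac Nd\operatorname{tr}\big(W^TRS^{-1}R^TW\big). \tag{9}$$

Since $W^TR=W^Ty-\mu$, the right side is the posterior expected loss of $W^Ty$ given $Q$. Proposition 1(i) now gives the formula for $r_n$.

For the risk, take $(\beta,\Sigma)=(0,I)$ and condition on $Q$. By normal theory, $\mu$, $S$ and $RS^{-1/2}$ are independent, with $E\mu=0$, $E\mu\mu^T=d\Omega$ and $ES=NI$. The space $L$ is determined by $RS^{-1/2}$. Hence

$$E[yy^T\mid Q,L]=dX\Omega X^T+NRS^{-1}R^T,$$

and (9) is also the sampling expectation of the loss given $(Q,L)$.

The posterior expected loss is lower semicontinuous, coercive, and strictly convex in $\delta$ where it is finite. So it has a unique minimizer when $r_n<\infty$, and the corresponding $W$ depends only on $(X,L)$. □

When $m=0$ we have $L=\mathbb R^n$ and $E[\mathcal L(W)\mid X,L]=E(v)\operatorname{tr}(W^TW)$. If $Ev<\infty$, the Bayes estimator is therefore exactly ordinary least squares, whose risk under (A2) is $kE(v)/(n-k-1)\to\tau(Ev)$. If $Ev=\infty$, every equivariant estimator has infinite risk.

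## 3 The Posterior Distribution of the Latent Variances

Assumptions (A1) and (A2) are in force from here on. The letters $c$ and $C$ denote positive constants that do not depend on $n$, and "with high probability" means with probability tending to one. The functional $\tau(\cdot)$ is increasing, homogeneous of degree one, and continuous under weak convergence on $(0,\infty)$.

Call a sequence of non-negative random variables $Y_n$ *tame* if $\limsup_nEY_n^p<\infty$ for every $p>0$. Sums and products of tame sequences are tame. A bound of the form

$$P(Y_n>Ct)\le2^nt^{-cn},\qquad t\ge1, \tag{10}$$

implies that $Y_n$ is tame and is bounded by a constant with high probability.

Let $j=\lfloor(1-\kappa)n/4\rfloor$, let $b$ be the $j$th largest $v_i$, and put

$$\lambda_*=\min_{|I|=n-2j}\lambda_{\min}(X_I^TX_I),\qquad \theta=b\,\big(1+\|X\|^2/\lambda_*\big).$$

**Lemma 1.** *The variables $n/\lambda_*$ and $b$ satisfy (10) for large $n$, and $\theta$ is tame. If $|A|\le j$, then $\|\Omega_{-A}\|\le b/\lambda_*$. If also $v_i\le b$ for all $i\in A$, then $M_{AA}\succeq\theta^{-1}I$.*

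*Proof.* Since $n-2j-k\ge cn$, the claim about $\lambda_*$ follows from (13) in Appendix A and a union bound over $I$. The claim about $b$ follows from $P(b>t)\le2^nP(v>t)^j$ and (A1). As $\|X\|^2/n$ is tame, so is $\theta$. At least $n-2j$ rows outside $A$ have $v_i\le b$, which gives the bound on $\Omega_{-A}$. The last claim follows from Proposition 1(iii). □

Now fix $m\ge1$. Let $\ell_i$ be the $i$th diagonal entry of the orthogonal projection onto $L$, and define

$$t_i=k(1-\ell_i)=k\,z_i^T(Z^TZ)^{-1}z_i .$$

**Lemma 2.** *Fix $m\ge1$ and a finite set $A$.*

*(i) $K_A\to\tau I$ in probability.*

*(ii) $\max_i\big|t_i/(\tau|z_i|^2)-1\big|\to0$ in probability.*

*(iii) The pairs $(v_i,t_i)$, $i\in A$, converge in distribution to independent copies of $(v,T)$. Their empirical distribution over any deterministic set of rows whose size tends to infinity converges weakly, in probability, to the distribution of $(v,T)$.*

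*Proof.* Lemma 6 in Appendix B gives $\operatorname{tr}\Omega\to\tau$. The matrix $\Omega_{-A}-\Omega$ has rank at most $|A|$ and lies between $0$ and $\Omega_{-A}$, so its trace is at most $|A|b/\lambda_*$. Also, $X_A$ is independent of $\Omega_{-A}$. Given $\Omega_{-A}$, on the event $\|\Omega_{-A}\|\le C/n$, each entry of $K_A-(\operatorname{tr}\Omega_{-A})I$ has fourth moment at most $C(\operatorname{tr}\Omega_{-A}^2)^2\le C/n^2$. With Lemma 1, this proves (i). A union bound over singletons also gives $\max_i|K_{\{i\}}-\tau|\to0$ in probability.

Since $M_{ii}=1/(v_i+K_{\{i\}})$, it follows that

$$n^{-1}\operatorname{tr}M\to E\frac1{v+\tau}=\frac\kappa\tau,$$

and that all entries of $M$ are bounded by $2/\tau$ with high probability. By (i), $M_{AA}-(Q_A+\tau I)^{-1}\to0$ in probability. In particular $M_{12}\to0$, so exchangeability gives $n^{-2}\operatorname{tr}M^2\to0$ in probability. Given $(X,Q)$, the matrix $Z^TZ$ has mean $(\operatorname{tr}M)I$, and its entries have variance at most $2\operatorname{tr}M^2$. Thus $Z^TZ/k\to I/\tau$, which proves (ii).

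The approximation of $M_{AA}$ shows that the pairs $(v_i,\tau|z_i|^2)$, $i\in A$, converge to independent copies of $(v,T)$. By (ii), so do the pairs $(v_i,t_i)$. Exchangeability and the case $|A|=2$ then show that the empirical average of any bounded continuous function has the right limiting mean and vanishing variance. □

For $t>0$, the conditional distribution of $v$ given $T=t$ is

$$F_t(dv)\propto(\tau+v)^{m/2}e^{-tv/(2\tau)}F(dv). \tag{11}$$

By dominated convergence, $F_t$ is continuous in $t$ in total variation, and its mean is finite, positive and continuous. In particular, $\hat v$ is finite even when $Ev=\infty$.

**Theorem 1.** *Assume (A1) and (A2), and fix $m\ge1$ and a finite set $A$. The total variation distance between the posterior distribution of $(v_i)_{i\in A}$ and $\bigotimes_{i\in A}F_{t_i}$ tends to zero in mean.*

*Proof.* By Lemma 2(i), the ratio $|Q_A+K_A|/\prod_{i\in A}(v_i+\tau)$ tends to one in probability, uniformly in $Q_A$. So the distance between (5) and $\bigotimes_{i\in A}F_{\tau|z_i|^2}$ tends to zero in probability. By Lemma 2(ii), (iii) and the continuity of $F_t$, we may replace $\tau|z_i|^2$ by $t_i$. The distance is bounded, so it tends to zero in mean.

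Now average (5) conditionally on $(X,L)$. By Proposition 1(i), the result is the posterior. The $t_i$ are functions of $L$, so Jensen's inequality completes the proof. □

At $m=0$, the Bayes factor between any two mixing distributions equals one. A single surplus observation makes it consistent.

**Corollary 1.** *Assume (A2) and fix $m\ge1$. Suppose that $F$ and $F'$ satisfy (A1) and are not rescalings of each other. Then $c_{F'}(y)/c_F(y)\to0$ in probability under $F$.*

*Proof.* The characteristic function of $\log\chi^2_m$ has no zeros. So the distribution of $T$ determines that of $\tau/(\tau+v)$, and hence that of $v/\tau$. By Lemma 2(iii), the empirical distribution of the $t_i$ has different limits under $F$ and $F'$. Thus there are events $\mathcal B_n$, determined by $L$, with $P_F(\mathcal B_n)\to1$ and $P_{F'}(\mathcal B_n)\to0$. By Proposition 1(i), $E_F[c_{F'}/c_F;\mathcal B_n]\le P_{F'}(\mathcal B_n)$. □

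## 4 The Risk of the Bayes Estimator

For a vector $u$ with positive entries, write $\Omega(u)=(\sum_ix_ix_i^T/u_i)^{-1}$. Lemma 6 says that the limit of $\operatorname{tr}\Omega(u)$ is determined by the empirical distribution of $u$, even when $u$ depends on $X$. We use this for both bounds, beginning with the lower one.

**Lemma 3.** *For fixed $m\ge1$ and every $\epsilon>0$, we have $r_n\ge\tau(\hat v)-\epsilon$ with high probability.*

*Proof.* Fix $J>0$. Put $Q_J=\operatorname{diag}(v_i\wedge J)$ and $u_i=E[v_i\wedge J\mid X,L]$. By Theorem 1, exchangeability and Lemma 2(iii), the empirical distribution of the $u_i$ converges in probability to the distribution of $\hat v_J=E[v\wedge J\mid T]$.

Let $\bar\Psi=E[\Psi(Q_J)\mid X,L]$. By (7), (8) and the monotonicity of $\Psi$,

$$r_n\ge\inf_{W^TX=I}\operatorname{tr}(W^T\bar\Psi W).$$

The matrix $Q_J-\Psi(Q_J)$ is positive semidefinite, with rank $m$ and norm at most $J$. Hence $\bar\Psi=\operatorname{diag}(u)-\Delta$, where $\Delta\succeq0$ and $\operatorname{tr}\Delta\le mJ$.

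Let $\mathcal V$ consist of the vectors that vanish wherever $u_i<n^{-1/4}$ and are orthogonal to all eigenvectors of $\Delta$ with eigenvalue above $n^{-1/2}$. Its codimension is at most

$$h_n=mJ\sqrt n+\#\{i:u_i<n^{-1/4}\}=o_P(n).$$

For $w\in\mathcal V$ we have $w^T\bar\Psi w\ge(1-n^{-1/4})\,w^T\operatorname{diag}(u)w$.

If $W^TX=I$, the Gauss–Markov theorem gives $W^T\operatorname{diag}(u)W\succeq\Omega(u)$. The subspace $\{a:Wa\in\mathcal V\}$ has codimension at most $h_n$ in $\mathbb R^k$. Sum over an orthonormal basis of this subspace, and use $\bar\Psi\succeq0$ on its complement, to get

$$\operatorname{tr}(W^T\bar\Psi W)\ge(1-n^{-1/4})\big(\operatorname{tr}\Omega(u)-h_n\|\Omega(u)\|\big).$$

The right side is free of $W$ and converges in probability to $\tau(\hat v_J)$ by Lemma 6. Finally, $\tau(\hat v_J)\uparrow\tau(\hat v)$ as $J\to\infty$. □

The errors need not have a mean, so the upper bound requires control of rare events. The next lemma supplies a rule to fall back on.

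**Lemma 4.** *For fixed $m\ge1$, the variable $n/\lambda_{\min}(Z^TZ)$ is tame. When $m=1$, there is a rule $W_0$ such that $\operatorname{tr}(W_0^TQW_0)$ is tame.*

*Proof.* Let $A$ index the $j$ smallest $v_i$. Write $Z_A=M_{AA}^{1/2}G$, where $G$ is a $j\times m$ standard Gaussian matrix. Lemma 1 gives $Z^TZ\succeq\theta^{-1}G^TG$, and (13) proves the first claim.

Let $m=1$, so that $Z$ is a vector $z$, and let $z_*^2$ be the $(2j)$th smallest $z_i^2$. If $z_*^2\le s/\theta$, then some set $A$ of size $j$ has both $v_i\le b$ and $z_i^2\le s/\theta$ for all $i\in A$. By Lemma 1, the conditional density of $z_A$ is at most $(\theta/2\pi)^{j/2}$. Therefore

$$P(\theta z_*^2\le s\mid X,Q)\le2^ns^{j/2},$$

and $1/z_*^2$ is tame.

Discard the $2j$ rows with the smallest $z_i^2$, that is, with the largest $\ell_i$. Let $W_0$ be least squares on the remaining set $I$. Then

$$\operatorname{tr}(W_0^TQW_0)=\sum_{i\in I}v_i\,x_i^T(X_I^TX_I)^{-2}x_i\le\frac1{\lambda_*}\sum_{i\in I}v_i\le\frac{z^TQz}{\lambda_*z_*^2}.$$

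Since $z^TQz\sim\chi^2_N$, the right side is tame. □

Define

$$s_n=\inf_WE\operatorname{tr}(W^TQW),$$

where the infimum is over rules. For later use, we allow $m$ to vary in the next lemma.

**Lemma 5.** *Fix $m_0\ge1$. Suppose that $m\ge m_0$ and $k/(d+k)\to\kappa'<1$. Let $\tau'$, $T'$ and $\hat v'$ be defined as $\tau$, $T$ and $\hat v$ were, with $(\kappa',m_0)$ in place of $(\kappa,m)$. Then $\limsup s_n\le\tau(\hat v')$, where the functional $\tau(\cdot)$ still refers to $\kappa$.*

*Proof.* Put $n'=d+k+m_0$. Split the rows into $\lceil n/n'\rceil$ blocks of nearly equal size, and enlarge each block to a deterministic subsample of $n'$ rows. Compute $t_i$ within the subsample attached to the block of $i$. These statistics are functions of $L$, and the number of blocks is bounded. By Lemma 2, the empirical distribution of the $(v_i,t_i)$ converges to that of $(v,T')$. Within a subsample,

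$$v_it_i\le v_i|z_i|^2\,k/\lambda_{\min}(Z^TZ).$$

Since $v_iM_{ii}\le1$, the variable $v_i|z_i|^2$ is bounded by a $\chi^2_{m_0}$ variable. So Lemma 4 gives $\max_iE(v_it_i)^2\le C$ for large $n$.

Write $\hat v'=g(T')$. Fix $D>0$, and define

$$\phi(t)=\min\{1/g(t),\,D,\,Dt\},\qquad\phi_i=\phi(t_i),\qquad\Phi=\operatorname{diag}(\phi_i).$$

Let $\Omega_\phi=(X^T\Phi X)^{-1}$, and consider the weighted least squares rule $W=\Phi X\Omega_\phi$. It satisfies

$$\operatorname{tr}(W^TQW)=\sum_i\rho_ia_i,\qquad\rho_i=\phi_iv_i,\qquad a_i=\phi_i\,x_i^T\Omega_\phi^2x_i\le\|\Omega_\phi\| .$$

The event $\mathcal E=\{\|\Omega_\phi\|\le C/n\}$ is determined by $(X,L)$, and it has high probability for a suitable $C$ by Lemma 6. Since $\rho_i\le Dv_it_i$, replacing $\rho_i$ by $\bar\rho_i=\rho_i\wedge J$ changes $E[\sum_i\rho_ia_i;\mathcal E]$ by at most $C/J$. The truncated sum is at most $CJ$ on $\mathcal E$.

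For $0\le s<1/J$, let

$$f_n(s)=\operatorname{tr}\Big(\sum_i\phi_i(1-s\bar\rho_i)x_ix_i^T\Big)^{-1}.$$

This function is convex, so for $s>0$,

$$\sum_i\bar\rho_ia_i=f_n'(0)\le\frac{f_n(s)-f_n(0)}s .$$

Write $\phi=\phi(T')$ and $\bar\rho=(\phi v)\wedge J$. By Lemma 6, $f_n(s)$ converges in probability to the root $f(s)$ of

$$E\frac1{1+f(s)\phi(1-s\bar\rho)}=1-\kappa .$$

Both $\phi$ and $\bar\rho$ are bounded, and implicit differentiation gives

$$f'(0)=f(0)\,\frac{E\big[\phi\bar\rho\,(1+f(0)\phi)^{-2}\big]}{E\big[\phi\,(1+f(0)\phi)^{-2}\big]}\le f(0),$$

because $E[\bar\rho\mid T']\le\phi\,g(T')\le1$. Letting $n\to\infty$, then $s\downarrow0$, then $J\to\infty$, we obtain

$$\limsup E\big[\operatorname{tr}(W^TQW);\mathcal E\big]\le f(0)=\tau(1/\phi).$$

Off $\mathcal E$, use instead the rule $W_0$ of Lemma 4, computed from the first $d+k+1$ rows. Its contribution tends to zero by the Cauchy–Schwarz inequality. Finally, $1/\phi\downarrow\hat v'$ as $D\to\infty$. □

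We can now state the main result.

**Theorem 2.** *Assume (A1) and (A2), and fix $m\ge1$. Then $E|r_n-\tau(\hat v)|\to0$. In particular, the risk of the Bayes estimator, which is the smallest risk of any equivariant estimator, converges to $\tau(\hat v)$.*

*Proof.* By (7) and (8),

$$E\operatorname{tr}\Omega\le Er_n\le s_n+\frac md\big(s_n-E\operatorname{tr}\Omega\big). \tag{12}$$

Here $m/d\to0$, and Lemma 5 applies with $m_0=m$ and $\kappa'=\kappa$. So $\limsup Er_n\le\tau(\hat v)$. Lemma 3 shows that the negative part of $r_n-\tau(\hat v)$ tends to zero in mean. The positive part must then do so too. □

## 5 Efficiency and a Better Prior

Let $\Sigma_{[l]}$ be the leading $l\times l$ block of $\Sigma$, and consider the prior

$$\pi_\triangle(\beta,\Sigma)\propto\prod_{l=1}^d|\Sigma_{[l]}|^{-1}.$$

This is the right Haar prior for the subgroup of the transformations in (6) for which $G$ is upper triangular with positive diagonal. Let $\delta_\triangle$ be its Bayes estimator.

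The new prior adds nothing to the cost of an iteration of the DA algorithm. Parametrize the model by the successive regressions of response $l$ on the covariates and responses $1,\dots,l-1$, with residual variances $\sigma_l^2=|\Sigma_{[l]}|/|\Sigma_{[l-1]}|$. Both priors are flat in the coefficients of these regressions. Given $(Q,y)$, the $\sigma_l^2$ are weighted residual sums of squares divided by independent chi-squared variables. The degrees of freedom are $m+1,\dots,m+d$ under the standard prior and $m+d,\dots,m+1$ under $\pi_\triangle$. All other draws are the same.

**Theorem 3.** *Assume (A1) and (A2). Let $m\ge0$ vary arbitrarily, subject to $\liminf d/n>0$.*

*(i) The minimax risk and the constant risk of $\delta_\triangle$ both converge to $\tau$.*

*(ii) If $F$ is not a point mass, the risk of the Bayes estimator under the standard prior converges to $\tau$ if and only if $m\to\infty$. For fixed $m$, that estimator is dominated by $\delta_\triangle$ for all large $n$.*

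*Proof.* Take $\Sigma=I$, reveal $Q$, and give the entries of $\beta$ independent $\mathrm N(0,a)$ priors. The Bayes risk is $E\operatorname{tr}(\Omega^{-1}+a^{-1}I)^{-1}$, which increases to $E\operatorname{tr}\Omega$ as $a\to\infty$. So the minimax risk is at least $E\operatorname{tr}\Omega$, and $\liminf E\operatorname{tr}\Omega\ge\tau$ by Fatou's lemma.

We next show that $\limsup s_n\le\tau$ if $m\to\infty$. Passing to a subsequence, we may assume that $k/(d+k)\to\kappa'<1$, so that Lemma 5 applies for every $m_0$. Fix $s>\tau$, and put

$$\psi=\frac1{s+\tau'(m_0/T'-1)_+}.$$

As $m_0\to\infty$, the bounded variable $\psi$ converges in probability to $1/(s+v)$. Also $\psi^2v\le CvT'/m_0\le C\tau'\chi^2_{m_0}/m_0$, which is uniformly integrable. The inequality $1/x\ge2\psi-\psi^2x$ gives

$$E\frac s{s+\hat v'}\ge sE\big[2\psi-\psi^2(s+v)\big]\to E\frac s{s+v}>\kappa .$$

Thus $\tau(\hat v')<s$ for large $m_0$, and the claim follows. Since $m/d$ is bounded, (12) gives $Er_n\to\tau$ when $m\to\infty$.

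Now let $m$ be arbitrary. The model formed by the first $d'=\lfloor d/2\rfloor$ responses has a surplus that tends to infinity. So it has rules $W$ with $\limsup E\operatorname{tr}(W^TQW)\le\tau$. Apply such a rule to all $d$ responses. The estimator $W^Ty$ is equivariant under the triangular group, so we may compute its risk at $(0,I)$. By (7) and (8) for the smaller model, the first $d'$ columns have average risk at most $\tau+o(1)$. Each remaining column of $y$ is independent of $W$ given $(X,Q)$, so it has risk $E\operatorname{tr}(W^TQW)$. By Appendix A, $\delta_\triangle$ does at least as well as $W^Ty$. This proves (i).

Finally, $x\mapsto s/(s+x)$ is strictly convex. So replacing a variable by a conditional expectation increases $\tau(\cdot)$, strictly unless the variable is unchanged. If $F$ is not a point mass, neither is any $F_t$. Hence $\tau(\hat v)>\tau$ for each fixed $m\ge1$. For $m=0$, the limiting risk is $\tau(Ev)>\tau$ or is infinite. If $m$ does not tend to infinity, it is constant along a subsequence, and (ii) follows. □

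By Theorems 2 and 3, the limiting efficiency of the standard analysis is

$$e(F,\kappa,m)=\tau(v)/\tau(\hat v).$$

Formula (3) shows why it can be small. The variance $v$ enters $T$ only through $\tau+v$, so variances well below $\tau$ are nearly indistinguishable. Moreover, a rare large variance is easily mistaken for a small value of $\chi^2_m$.

**Theorem 4.** *Fix $m\ge1$.*

*(i) For every $\kappa\in(0,1)$, the infimum of $e(F,\kappa,m)$ over three-point distributions $F$ is zero.*

*(ii) For Student's $t$ errors with $\nu>2$, the efficiency tends to one as $\kappa\to1$. For $0<\nu<2$, there is a constant $c_{\nu,m}\in(0,\infty)$ such that*

$$e\sim c_{\nu,m}(1-\kappa)^{(2-\nu)/m}\qquad\text{as }\kappa\to1 .$$

*In particular, $c_{1,1}=1$.*

*Proof.* (i) Fix $s>0$ and put $a=2(s+1)$. Let $v$ take the values $1/J$, $a$ and $J$ with probabilities $p_0$, $p$ and $1-p_0-p$. Choose $p_0$ so that $E[1/(1+v)]=\kappa$, which means that $\tau=1$. This is possible for small $p$ and large $J$, and then $p_0$ is close to $\kappa$.

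Let $\tilde v$ be the conditional mean of $v$ given $T$ and the indicator of $\{v=J\}$. On $\{v\ne J\}$, formula (11) gives

$$\tilde v\le 1/J+ap(1+a)^{m/2}/p_0\le1$$

for small $p$ and large $J$. Since $E[\tilde v;v\ne J]\ge pa$,

$$E\frac s{s+\tilde v}\le p_0+p-\frac{pa}{s+1}+\frac sJ=p_0-p+\frac sJ .$$

On the other hand, $\kappa\ge p_0-1/J$. Taking $J>(s+1)/p$ gives $\tau(\tilde v)>s$. As $\hat v=E[\tilde v\mid T]$, we conclude that $\tau(\hat v)>s$, so $e<1/s$.

(ii) As $\kappa\to1$, we have $\tau\to\infty$. If $\nu>2$, then $(1-\kappa)\tau=E[\tau v/(\tau+v)]\to Ev<\infty$. The claim follows from $\tau\le\tau(\hat v)\le\kappa Ev/(1-\kappa)$.

Now let $\alpha=\nu/2<1$ and $\gamma=1-\alpha+m/2$. The density of $u=v/\tau$ is $\lambda u^{-\alpha-1}e^{-\alpha/(\tau u)}$, where $\lambda=(\alpha/\tau)^\alpha/\Gamma(\alpha)\to0$. Hence

$$1-\kappa=E\frac u{1+u}\sim\frac{\pi\lambda}{\sin\pi\alpha}.$$

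For $l=0,1$, define $A_l(t)=E[u^l(1+u)^{m/2}e^{-ut/2}]$. The density of $T$ is $A_0$ times the $\chi^2_m$ density, and $\hat u=\hat v/\tau$ equals $A_1(T)/A_0(T)$. Fix $\rho>0$, put $s=\rho\lambda^{-(2-\nu)/m}$, and substitute $t=2\lambda^{2/m}x$ to get

$$\frac1\lambda E\frac{\hat u}{s+\hat u}=\frac1{\Gamma(m/2)}\int_0^\infty x^{m/2-1}e^{-t/2}\frac{A_0(t)A_1(t)}{sA_0(t)+A_1(t)}\,dx .$$

Choose $0<a<\min(\alpha,m/2)$. The contribution of $\{u>1\}$ to $A_0(t)$ is at most

$$Ct^{a-m/2}E[u^a;u>1]\le C\lambda^{2a/m}x^{a-m/2}.$$

The contribution of $\{u\le1\}$ is bounded and tends to one. Thus $A_0(t)\to1$ for fixed $x$, and $A_0(t)\le C(1+x^{a-m/2})$. Substituting $u=2w/t$ in $A_1$ gives

$$\frac{A_1(t)}s=\frac{x^{-\gamma}}\rho\int_0^\infty w^{-\alpha}(w+t/2)^{m/2}e^{-w}e^{-\alpha t/(2\tau w)}\,dw .$$

So $A_1(t)/s\to\Gamma(\gamma)x^{-\gamma}/\rho$, and $e^{-t/2}A_1(t)/s\le Cx^{-\gamma}$.

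Since $A_0A_1/(sA_0+A_1)\le\min(A_0,A_1/s)$, the integrand in $x$ is bounded by $Cx^{a-1}$ on $(0,1]$ and by $Cx^{\alpha-2}$ on $(1,\infty)$. Dominated convergence yields

$$\frac1\lambda E\frac{\hat u}{s+\hat u}\to\frac1{\Gamma(m/2)}\int_0^\infty\frac{x^{m/2-1}}{1+\rho x^\gamma/\Gamma(\gamma)}\,dx .$$

As a function of $\rho$, the limit decreases strictly and continuously from $\infty$ to $0$. Let $\rho_*$ be the point at which it equals $\pi/\sin\pi\alpha$. Because $1/e=\tau(\hat u)$ is the root $s$ of $E[\hat u/(s+\hat u)]=1-\kappa$, monotonicity gives

$$e\sim\lambda^{(2-\nu)/m}/\rho_* ,$$

which is the asserted form. For $\nu=m=1$, the limit above is $\sqrt{\pi/\rho}$. Then $\rho_*=1/\pi$, and $e\sim\pi\lambda\sim1-\kappa$. □

The gain from $\pi_\triangle$ has a price. Its posterior depends on the ordering of the responses, and Roy and Hobert's (2009) exact sampler no longer applies at $m=0$.

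## Appendices

### A Distributional and decision-theoretic facts

**Span of Gaussian Vectors** Let $Y$ be $N\times d$ with iid $\mathrm N_N(0,\Upsilon)$ columns, where $d\le N$. With respect to the uniform distribution on $d$-dimensional subspaces, the column space of $Y$ has density

$$|\Upsilon|^{-d/2}\,|Y^T\Upsilon^{-1}Y|^{-N/2}\,|Y^TY|^{N/2}$$

(Chikuse, 1990).

**Extreme Singular Values** Let $G$ be a $(k+p)\times k$ standard Gaussian matrix with $p\ge4$. For $t\ge1$,

$$P\Big(\lambda_{\min}(G^TG)^{-1/2}\ge\frac{\mathrm e\sqrt{k+p}}{p+1}\,t\Big)\le t^{-(p+1)} \tag{13}$$

(Halko, Martinsson and Tropp, 2011, Proposition 10.4). Also, $P(\|G\|>2\sqrt{k+p}+t)\le\exp(-t^2/2)$ for $t>0$, by Propositions 10.1 and 10.3 of the same paper.

**Marchenko–Pastur Law** Let $X$ be $n\times k$ standard Gaussian with $k/n\to\kappa$. Let $u_1,\dots,u_n$ be deterministic and positive, with empirical distribution converging to that of $U\in(0,\infty)$. The empirical spectral distribution of $k^{-1}\sum_ix_ix_i^T/u_i$ converges almost surely to a distribution whose Stieltjes transform $g$ satisfies

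$$z=-\frac1{g(z)}+\frac1\kappa E\frac1{U+g(z)} \tag{14}$$

(Silverstein and Bai, 1995).

**Right Haar Priors** Consider an invariant decision problem in which a Lie group acts freely and properly on the sample space and simply transitively on the parameter space. The right Haar prior gives an almost surely proper posterior, and its Bayes rule has the smallest risk among equivariant rules (Eaton, 1989, Chapter 6). Given $X$, the triangular group of Section 5 meets these conditions on the set where $(X:y)$ has full column rank, by Gram–Schmidt orthogonalization and the Cholesky decomposition.

### B A random matrix result

The proof below combines a union bound with the concentration of spectral statistics at speed $n^2$, as in Guionnet and Zeitouni (2000).

**Lemma 6.** *Let $X$ be $n\times k$ standard Gaussian with $k/n\to\kappa\in(0,1)$. Let $u_1,\dots,u_n$ be positive random variables, which may depend on $X$ in any way. Suppose that their empirical distribution converges weakly, in probability, to that of $U\in(0,\infty)$. Then $\operatorname{tr}\Omega(u)\to\tau(U)$ in probability, and $\|\Omega(u)\|\le C/n$ with high probability.*

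*Proof.* Choose $u_0$ with $P(U\ge u_0)<(1-\kappa)/4$. With high probability, at most $j$ of the $u_i$ exceed $u_0$. Then $\|\Omega(u)\|\le u_0/\lambda_*$, and Lemma 1 gives the second claim.

Write $\tau(u)$ for the value of $\tau(\cdot)$ at the empirical distribution of $u$. We first show that, for a finite set $\mathcal S\subset(0,\infty)$,

$$\max_{u\in\mathcal S^n}|\operatorname{tr}\Omega(u)-\tau(u)|\to0\quad\text{in probability}. \tag{15}$$

Let $\sigma_1,\dots,\sigma_k$ be the singular values of $\operatorname{diag}(u)^{-1/2}X$, and define

$$h_u(X)=\sum_{l=1}^k\frac1{\max(\sigma_l^2,cn)}.$$

For small $c$, with high probability, $h_u(X)=\operatorname{tr}\Omega(u)$ for all $u\in\mathcal S^n$ at once. Each summand is a $Cn^{-3/2}$-Lipschitz function of $\sigma_l$. By the Cauchy–Schwarz and Hoffman–Wielandt inequalities, $h_u$ is $(C/n)$-Lipschitz in the Frobenius norm. Gaussian concentration therefore gives

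$$P\Big(\max_{u\in\mathcal S^n}|h_u-Eh_u|>\epsilon\Big)\le2|\mathcal S|^n\exp(-c\epsilon^2n^2)\to0 .$$

Take a deterministic sequence $u\in\mathcal S^n$ whose empirical distribution converges to that of some $U'$. The limiting spectrum in (14) is bounded away from zero, so $\operatorname{tr}\Omega(u)\to g(0)=\tau(U')$. As $h_u$ is bounded, $Eh_u\to\tau(U')$. The distributions on $\mathcal S$ form a compact set, so a subsequence argument gives $\max_u|Eh_u-\tau(u)|\to0$. This proves (15).

For general $u$, fix $\epsilon>0$ and choose $0<a<u_0<a'$ with $P(a<U<a')>1-\epsilon$. Obtain $u'$ by clipping the $u_i$ to $[a,a']$. With high probability, $\Omega(u)-\Omega(u')$ has rank at most $\epsilon n$ and norm at most $u_0/\lambda_*$. Its trace is then at most $C\epsilon$ in absolute value, with $C$ free of $\epsilon$.

Round $u'$ up to a finite geometric grid with ratio $1+\epsilon$. This changes each of $\operatorname{tr}\Omega(u')$ and $\tau(u')$ by a factor between $1$ and $1+\epsilon$, and (15) applies to the rounded vector. Finally, $\tau(u')$ converges in probability to the value of $\tau(\cdot)$ at the clipped version of $U$, which tends to $\tau(U)$ as $\epsilon\to0$. □
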